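\documentclass[graybox]{svmult}

\usepackage{mathptmx}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\spec}{\operatorname{spec}}

\begin{document}

\title*{Tropical Splitting of Eigenvalues by Biorthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{When a quadratic matrix polynomial has an invertible leading
coefficient and two distinct tropical roots, a theorem of Gaubert and Sharify
bounds, in terms of the ratio of these roots, the displacement of the
eigenvalues caused by deleting the constant coefficient. The known proof rests
on an inequality of Bhatia, Elsner, and Krause, and through it on a homotopy,
a determinant estimate, and the extremal property of Chebyshev polynomials.
We give a short proof which needs none of these. We iterate the identity
behind the orthogonality of left and right eigenvectors, and we conclude by
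Hall's marriage theorem. The splitting theorem is obtained under its original
assumptions, with a smaller constant: for $n\times n$ coefficients, the factor
$4\times 2^{-1/2n}$ is replaced by $2$.}

\section{Introduction}
\label{sec:1}
Before computing the eigenvalues of a quadratic matrix polynomial
\[
P(\lambda)=A_0+A_1\lambda+A_2\lambda^2,\qquad A_0,A_1,A_2\in\C^{n\times n}
\enspace,
\]
that is, the zeros of $\det P(\lambda)$, it is useful to know their orders of
magnitude. Gaubert and Sharify~\cite{GS} proposed to read them from the
tropical roots of $\max(\gamma_0,\gamma_1x,\gamma_2x^2)$, where
$\gamma_i:=\|A_i\|$. These roots are distinct when
$\gamma_1^2>\gamma_0\gamma_2$, and they are then $\alpha^+=\gamma_1/\gamma_2$
and $\alpha^-=\gamma_0/\gamma_1$. If moreover $A_2$ is invertible, the
\emph{tropical splitting theorem}~\cite[Theorem~2]{GS} matches the eigenvalues
of $P$ one to one with those of $A_1\lambda+A_2\lambda^2$, up to an error
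$C\alpha^+(\alpha^-/\alpha^+)^{1/2n}$. The constant $C$ is explicit, and it is
bounded in terms of the condition number of $A_2$, independently of $n$.

The proof in~\cite{GS} is a brief reduction, by scaling and linearization, to
the inequality of Bhatia, Elsner, and Krause~\cite{BEK},
\begin{equation}
\label{e-bek}
v(X,Y)\leq 4\times 2^{-1/m}(\|X\|+\|Y\|)^{1-1/m}\|X-Y\|^{1/m}\enspace,
\end{equation}
in which $v(X,Y)$ is the matching distance between the spectra of two
$m\times m$ matrices. The difficulty lies in~\eqref{e-bek}, whose proof has
three steps, see also~\cite[Chapter~VIII]{Bhatia}. The matching is constructed
by following the eigenvalues of $(1-t)X+tY$ along continuous curves. On these
curves, the characteristic polynomial of $X$ is bounded from above by
Hadamard's inequality, as in a work of Elsner~\cite{Elsner}. Finally, its
maximum on each curve is bounded from below by projecting on a segment and
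using the extremal property of Chebyshev polynomials, a tool also used by
Phillips~\cite{Phillips}. This last step is what keeps the constant bounded as
the dimension grows.

We know of no earlier proof of the splitting theorem by a different route.
Sharify~\cite[Chapter~4]{Sharify} studied the extreme groups of eigenvalues in
higher degree. The later works of Bini, Noferini, and Sharify~\cite{BNS},
Noferini, Sharify, and Tisseur~\cite{NST}, and Akian, Gaubert, and
Sharify~\cite{AGS} relate the tropical roots to the moduli of the eigenvalues,
rather than matching two spectra in the complex plane.

In this paper, we replace the three steps above by one induction and a
dimension count. To see the idea, suppose that $Xx=\lambda x$ and
$y^*Y=\mu y^*$. Then
\[
(\mu-\lambda)\,y^*x=-y^*(X-Y)x\enspace,
\]
so that $x$ and $y$ are almost orthogonal when $X$ is close to $Y$ and
$\lambda$ is far from $\mu$. We shall see that this persists for the invariant
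subspaces attached to two distant groups of eigenvalues. Now, if the spectra
cannot be matched closely, Hall's theorem provides two such groups with $m+1$
members in all. The two subspaces then share a unit vector, which cannot be
almost orthogonal to itself. Besides Hall's theorem, this argument requires
only the triangular form of a matrix and elementary properties of norms.

The use of Hall's theorem to produce intersecting spectral subspaces is
classical for \emph{normal} matrices. We borrow it from Bhatia, Davis, and
McIntosh~\cite{BDM}; see Tang~\cite{Tang} for a recent application. Our
contribution is to observe that Lemma~\ref{l-bi} below makes it work for
arbitrary matrices. The final reduction to two companion matrices is the one
of~\cite{GS}, and we give it in full.

Section~\ref{sec:2} fixes the notation and recalls the classical facts that we
need. Section~\ref{sec:3} contains the induction and the matching argument.
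The splitting theorem is stated and proved in Section~\ref{sec:4}.

\section{Eigenvalue variation and invariant subspaces}
\label{sec:2}
We write $\|\cdot\|$ for the Euclidean norm and for the induced matrix norm.
We set $\cond A:=\|A\|\|A^{-1}\|$, with $\cond A=\infty$ if $A$ is singular.
The eigenvalues of a matrix or of a matrix polynomial, listed with their
algebraic multiplicities, form its spectrum, denoted by $\spec$.

\begin{definition}
For $\lambda,\mu\in\C^m$, we call \emph{variation}, or matching distance, the
number
\[
v(\lambda,\mu):=\min_{\pi}\max_{1\leq i\leq m}|\lambda_i-\mu_{\pi(i)}|\enspace,
\]
where $\pi$ runs over the permutations of $\{1,\ldots,m\}$. For
$X,Y\in\C^{m\times m}$, we abbreviate $v(\spec X,\spec Y)$ to $v(X,Y)$.
\end{definition}

The marriage theorem will be used in the following form.

\begin{theorem}[Hall~\cite{Hall}]
\label{t-hall}
If a bipartite graph with $m$ vertices on each side has no perfect matching,
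then some set $K$ of vertices of the first side has at most $|K|-1$ neighbors.
\end{theorem}

Let $X,Y\in\C^{m\times m}$ have eigenvalues $\lambda_1,\ldots,\lambda_m$ and
$\mu_1,\ldots,\mu_m$, respectively. To subsets $K,L$ of $\{1,\ldots,m\}$, we
attach the following subspaces of $\C^m$,
\[
V_K:=\ker\prod_{i\in K}(X-\lambda_iI)\enspace,\qquad
W_L:=\ker\prod_{j\in L}(Y-\mu_jI)^*\enspace.
\]
An empty product is the identity, so $V_\emptyset=W_\emptyset=\{0\}$. We have
\begin{equation}
\label{e-dim}
\dim V_K\geq |K|\enspace,\qquad \dim W_L\geq |L|\enspace.
\end{equation}
Indeed, take a basis in which $X$ is upper triangular, with the $\lambda_i$,
$i\in K$, coming first on the diagonal. The first $|K|$ basis vectors belong
to $V_K$, by the Cayley--Hamilton theorem applied to the leading block. The
same argument applies to $Y^*$.

\section{Approximate biorthogonality}
\label{sec:3}
We keep the notation of the previous section. When $X=Y$, the spaces $V_K$ and
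$W_L$ are orthogonal as soon as the two groups of eigenvalues have no value in
common. The next lemma is a quantitative version of this fact.

\begin{lemma}
\label{l-bi}
Assume that $\|X\|+\|Y\|=1$, and let $\varepsilon:=\|X-Y\|$ and $0<r\leq 1$.
Suppose that $|K|+|L|=s+1$ with $s\geq0$, and that $|\lambda_i-\mu_j|\geq r$
for all $i\in K$ and $j\in L$. Then,
\[
r^s\,|y^*x|\leq(2^s-1)\,\varepsilon\,\|x\|\|y\|
\qquad\text{for all } x\in V_K,\ y\in W_L\enspace.
\]
\end{lemma}

\begin{proof}
We use induction on $s$. If $K$ or $L$ is empty, which is the case when $s=0$,
then $x=0$ or $y=0$. Otherwise, choose $i\in K$ and $j\in L$, and set
\[
x':=(X-\lambda_iI)x\in V_{K\setminus\{i\}}\enspace,\qquad
y':=(Y-\mu_jI)^*y\in W_{L\setminus\{j\}}\enspace.
\]
We have $\|x'\|\leq2\|X\|\|x\|$, $\|y'\|\leq2\|Y\|\|y\|$, and
\begin{equation}
\label{e-id}
(\mu_j-\lambda_i)\,y^*x=y^*x'-(y')^*x-y^*(X-Y)x\enspace.
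\end{equation}
Multiplying by $r^{s-1}\leq1$, and applying the induction hypothesis to the
pairs $(x',y)$ and $(x,y')$, we get
\begin{align*}
r^s\,|y^*x|
&\leq\Big((2^{s-1}-1)(2\|X\|+2\|Y\|)+1\Big)\varepsilon\,\|x\|\|y\|\\
&=(2^s-1)\,\varepsilon\,\|x\|\|y\|\enspace,
\end{align*}
as required.
\qed
\end{proof}

\begin{proposition}
\label{p-var}
For all $X,Y\in\C^{m\times m}$,
\[
v(X,Y)\leq2\,(\|X\|+\|Y\|)^{1-1/m}\|X-Y\|^{1/m}\enspace.
\]
\end{proposition}

\begin{proof}
We may assume that $r:=v(X,Y)$ is positive and, by homogeneity, that
$\|X\|+\|Y\|=1$. Then all the distances $|\lambda_i-\mu_j|$ are at most $1$,
and so $r\leq1$. Join $i$ to $j$ when $|\lambda_i-\mu_j|<r$. By definition of
$r$, this bipartite graph has no perfect matching. Let $K$ be given by
Theorem~\ref{t-hall}, and let $L$ consist of $m+1-|K|$ vertices of the second
side which have no neighbor in $K$. By~\eqref{e-dim}, there is a unit vector
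$x\in V_K\cap W_L$. Lemma~\ref{l-bi}, with $y=x$ and $s=m$, gives
$r^m\leq2^m\|X-Y\|$.
\qed
\end{proof}

\section{Splitting of the eigenvalues of a quadratic polynomial matrix}
\label{sec:4}
The following statement is Theorem~2 of~\cite{GS}, except that the leading
factor of $C$ is $2$, whereas it is $4\times2^{-1/2n}\geq2\sqrt2$ there. Hence,
it implies the original one. When $A_0=0$, we read $\delta=\infty$ and
$1/\delta=0$.

\begin{theorem}[Tropical splitting]
\label{t-main}
Consider $P(\lambda)=A_0+A_1\lambda+A_2\lambda^2$, with
$A_i\in\C^{n\times n}$ and $A_2$ invertible. Put $\gamma_i:=\|A_i\|$, and
suppose that $\gamma_1^2>\gamma_0\gamma_2$, so that the tropical roots
$\alpha^+=\gamma_1/\gamma_2$ and $\alpha^-=\gamma_0/\gamma_1$ are distinct,
with ratio $\delta:=\alpha^+/\alpha^-$. Let $\xi\in\C^{2n}$ consist of the
eigenvalues $\xi_1,\ldots,\xi_n$ of the pencil $\lambda A_2+A_1$, followed by
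$n$ zeros. Then,
\begin{equation}
\label{e-main}
v(\spec P,\xi)\leq\frac{C\alpha^+}{\delta^{1/2n}}\enspace,
\end{equation}
where
\[
C:=2\,\Big(2+2\cond A_2+\frac{\cond A_2}{\delta}\Big)^{1-1/2n}
(\cond A_2)^{1/2n}\enspace.
\]
Moreover,
\begin{equation}
\label{e-xi}
\alpha^+(\cond A_1)^{-1}\leq|\xi_i|\leq\alpha^+\cond A_2\enspace,
\qquad1\leq i\leq n\enspace.
\end{equation}
\end{theorem}

\begin{proof}
Let $\kappa:=\cond A_2$. We have
$P(\alpha^+z)=(\alpha^+)^2A_2(z^2I-zB-E)$, where
\[
B:=-\frac{\gamma_2}{\gamma_1}A_2^{-1}A_1\enspace,\qquad
E:=-\frac{\gamma_2^2}{\gamma_1^2}A_2^{-1}A_0
\]
satisfy $\|B\|\leq\kappa$ and $\|E\|\leq\kappa/\delta$. The companion matrices
\[
X:=\begin{pmatrix}B&E\\I&0\end{pmatrix}\enspace,\qquad
Y:=\begin{pmatrix}B&0\\I&0\end{pmatrix}
\]
have characteristic polynomials $\det(z^2I-zB-E)$ and $z^n\det(zI-B)$. Thus,
$\spec P=\alpha^+\spec X$ and $\xi=\alpha^+\spec Y$, up to ordering. Since
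$\|Y\|\leq1+\kappa$ and $\|X-Y\|\leq\kappa/\delta$, we have
$\|X\|+\|Y\|\leq2+2\kappa+\kappa/\delta$, and~\eqref{e-main} follows from
Proposition~\ref{p-var} with $m=2n$.

For $i\leq n$, the number $\xi_i/\alpha^+$ is an eigenvalue of $B$, so its
modulus is at most $\kappa$. If $A_1$ is invertible, this modulus is at least
$\|B^{-1}\|^{-1}$, and
$\|B^{-1}\|\leq(\gamma_1/\gamma_2)\|A_1^{-1}\|\gamma_2=\cond A_1$. If $A_1$ is
singular, the lower bound in~\eqref{e-xi} is zero.
\qed
\end{proof}

\begin{remark}
The constant in Proposition~\ref{p-var} does not depend on the dimension
because the induction loses a factor $2$ at each of its $m$ steps, after which
an $m$th root is taken. It improves on the constant of~\eqref{e-bek} for every
$m\geq2$. In bounds of this type, refinements of the analytic method led
Krause~\cite{Krause} to a constant of about $3.08$. They led Szehr and
M\"uller-Hermes~\cite{SM}, who use model operators and Blaschke products, to
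constants tending to $2$ with the dimension, for matrices which are
sufficiently close to each other.
\end{remark}

\begin{remark}
The identity~\eqref{e-id} is a coordinate free analogue of the back
substitution by which Bartels and Stewart~\cite{BS} solve a triangular
Sylvester equation. Its iteration plays the role that a finite expansion of
the resolvent plays in the spectral variation bound of
Henrici~\cite{Henrici}.
\end{remark}

\begin{remark}
We have kept the exponent $1/2n$ of~\cite{GS}, which is described there as
suboptimal. Some dependence on $n$ is unavoidable. For $n\geq2$, take $A_2=I$,
$A_1=-\sum_{i<n}e_ie_{i+1}^*$, and $A_0=-\delta^{-1}e_ne_1^*$, where
$e_1,\ldots,e_n$ is the canonical basis and $\delta>1$. Then
$\alpha^+=\cond A_2=1$ and
$\det P(\lambda)=\lambda^{n-1}(\lambda^{n+1}-\delta^{-1})$, whereas $\xi=0$.
Hence, $v(\spec P,\xi)=\delta^{-1/(n+1)}$.
\end{remark}

\end{document}
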